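# Characteristic correlation time of the "middle" Langevin scheme for anharmonic systems, uniformly over real and virtual dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li *et al.* computed the characteristic correlation time of the "middle" (BAOAB) scheme for the one-dimensional harmonic oscillator, and found numerically that anharmonic systems behave similarly. We prove an anharmonic version of their result in any dimension, for all smooth periodic potentials and a class of nonconvex confining potentials. For a small time interval $h$, the correlation time equals $h/2$ plus that of the continuous dynamics at a renormalized friction $\Gamma$, up to a relative error $O(h^2)$. For configurational observables the relative error is $O(h^2/\Gamma^2+h^4)$. The bounds are uniform from any fixed positive friction to infinite friction, and over the whole virtual branch. They give the height of the high friction plateau, show that virtual dynamics is strictly slower than real dynamics in this range, and bound the optimal friction.

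## I. Introduction

The statistical error of a molecular simulation is governed by the time over which the sampled quantity stays correlated. With a Langevin thermostat, this time depends on the friction coefficient and on the numerical algorithm. We use mass-weighted coordinates and $k_BT=1$, so that $H=|p|^2/2+U(x)$ with $d$ degrees of freedom. The dynamics

$$dx=p\,dt,\qquad dp=-\nabla U(x)\,dt-\gamma p\,dt+\sqrt{2\gamma}\,d\mathbf W_t \tag{1}$$

preserves the Boltzmann distribution $\mu_0=Z^{-1}e^{-H}dx\,dp$. For a time interval $h=2\varepsilon$, one step of the "middle" scheme [1, 2] is

$$\begin{gathered}q=p-\varepsilon\nabla U(x),\qquad y=x+\varepsilon q,\qquad q'=aq+\sqrt{1-a^2}\,\xi,\\ x'=y+\varepsilon q',\qquad p'=q'-\varepsilon\nabla U(x'),\end{gathered}\tag{2}$$

where $\xi$ is a standard Gaussian vector. Real dynamics has $a=e^{-\gamma h}$, and the virtual dynamics of Ref. [1] has $a=-e^{-\gamma h}$. The characteristic correlation time of an observable $f$ is

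$$\tau=h\sum_{n\ge0}\operatorname{Corr}\big(f(x_0,p_0),f(x_n,p_n)\big), \tag{3}$$

computed in the stationary state of Eq. (2). Let $\tau_0(\gamma)$ be the corresponding time integral for Eq. (1), and put

$$\Gamma=\frac2h\,\frac{1-a}{1+a}=\begin{cases}(2/h)\tanh(\gamma h/2)&\text{(real)},\\ (2/h)\coth(\gamma h/2)&\text{(virtual)}.\end{cases} \tag{4}$$

This is the friction parameter of Grønbech-Jensen and Farago [3], as shown in Appendix B of Ref. [1]. A related rescaling appears in Ref. [4]. For $f=U=\omega^2x^2/2$, Eqs. (182) and (199) of Li *et al.* [1] can be rearranged into one identity,

$$\tau=\frac h2+\frac12\Big(\frac1\Gamma+\frac{\Gamma}{\omega^2}\Big)=\frac h2+\tau_0(\Gamma). \tag{5}$$

It contains their three findings on efficiency: the optimal friction is finite, $\tau$ has a plateau as $\gamma\to\infty$, and virtual dynamics is slower than real dynamics. Beyond the harmonic oscillator their evidence is numerical.

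For general potentials, the time step error of integrated correlation functions has been estimated with the dynamics held fixed [5, 6]; Ref. [7] is a recent review. Such estimates do not reach the plateau, where $\gamma h$ is large, or the virtual branch, which does not discretize Eq. (1). Ref. [5] also studies the overdamped limit of splitting schemes. Contraction rates that survive this limit are known for strongly convex potentials [8], but they give only upper bounds on relaxation times. The dependence of correlation times on friction has been studied for the exact dynamics [9–11]. The comparison theorem of Andrieu and Livingstone [12] requires two chains that are reversible up to momentum reversal with respect to one distribution, which Eq. (2) does not generally provide. We know of no earlier result that determines $\tau$ for anharmonic systems uniformly in the friction.

Write $\langle x\rangle=(1+|x|^2)^{1/2}$, with $\langle x\rangle=1$ on a torus. We assume one of the following.

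- **(P)** $U$ is smooth on a torus.
- **(C)** $U=\frac12x^T\mathbf Ax+V$ on $\mathbb R^d$, with $\mathbf A$ positive definite. All derivatives of $V$ of order at least one are bounded, and $|\nabla^3V|\le C\langle x\rangle^{-2}$.

Neither convexity nor smallness is required. For example, (C) covers every smooth potential that is harmonic outside a ball.

Let $\mathcal P$ be the class of smooth functions whose derivatives all grow at most polynomially. An *observable* is a function $f\in\mathcal P$ that is even in $p$ and satisfies $|f|\le C\langle x\rangle^n\langle p\rangle^2$ for some $n$. It is *configurational* if it depends only on $x$. Both $U$ and $H$ are observables. We normalize $\mu_0(f)=0$ and $\mu_0(f^2)=1$.

Let $\Pi$ be the Maxwell average over $p$, and let $\mathcal N=p\cdot\nabla_p-\Delta_p$. Define $\phi(x)$, of mean zero, and the related quantities by

$$\begin{gathered}-\Delta\phi+\nabla U\cdot\nabla\phi=\Pi f,\qquad \psi_2=\tfrac12\big(p^T\nabla^2\phi\,p-\Delta\phi\big),\\ \psi_0=\psi_2+\mathcal N^{-1}(1-\Pi)f,\qquad A=\mu_0(|\nabla\phi|^2),\qquad B=\mu_0(\psi_0\mathcal N\psi_0).\end{gathered}\tag{6}$$

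For configurational $f$ one has $A>0$ and $B=\mu_0(|\nabla^2\phi|^2)$.

**Theorem.** *Assume (P) or (C), and fix an observable $f$ and $\Gamma_0>0$. There are $h_0,C>0$, depending only on $U,f,\Gamma_0$, with the following property. For $h\le h_0$ and every $a\in(-1,1)$ with $\Gamma\ge\Gamma_0$, Eq. (2) has a unique stationary distribution, the series (3) converges, and*

$$\Big|\tau-\frac h2-\tau_0(\Gamma)\Big|\le C\,\Gamma\times\begin{cases}h^2/\Gamma^2+h^4& f\text{ configurational},\\ h^2&\text{in general}.\end{cases} \tag{7}$$

*Moreover, at fixed $h$,*

$$|\partial_\Gamma\tau-\tau_0'(\Gamma)|\le Ch. \tag{8}$$

We shall see that $\tau_0(\Gamma)\ge A\Gamma$, so Eq. (7) bounds the relative error when $A>0$.

**Corollary.** *Suppose $A>0$, and put $\omega_f=\sqrt{B/A}$. For small $h$, the following hold in the range $\Gamma\ge\Gamma_0$.*

*(a) As $\gamma\to\infty$, real and virtual dynamics reach the same plateau $\tau^\infty=2A/h+O(h)$. For configurational $f$,*

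$$\tau^\infty=\frac{2A}{h}+\frac{1+B}{2}\,h+O(h^3). \tag{9}$$

*(b) For all finite $\gamma,\gamma'$, one has $\tau^{\rm real}(\gamma)<\tau^\infty<\tau^{\rm vir}(\gamma')$. The function $\tau^{\rm vir}$ is strictly decreasing on $(0,\infty)$.*

*(c) The minimum of $\tau$ is attained, and every minimizer is real dynamics with*

$$\gamma\le\frac1h\ln\frac{2+\bar\omega h}{2-\bar\omega h},\qquad \bar\omega=\max(\Gamma_0,\ \omega_f+Ch). \tag{10}$$

Section II treats the continuous dynamics. Section III rewrites the algorithm in terms of a nearly symmetric operator. Section IV constructs the stationary distribution, and Section V proves the Theorem and Corollary. Examples follow in Section VI, and three technical lemmas are proved in the appendices.

Throughout, $\eta=1/\Gamma$ and $\ell=(\varepsilon^2+\eta^2)^{1/2}$. Constants are uniform in small $\varepsilon$ and in $\Gamma\ge\Gamma_0$. In particular, $\ell\le C$.

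## II. Poisson equation of Langevin dynamics

Let $\mathcal T=p\cdot\nabla_x-\nabla U\cdot\nabla_p$. The generator of Eq. (1) at friction $\Gamma$ is $-K$, where $K=\Gamma\mathcal N-\mathcal T$. "Even" and "odd" always refer to the momentum variable. *Level $k$* is the eigenspace $\mathcal N=k$, spanned by Hermite polynomials of degree $k$.

Under (P) or (C), $\mu_0$ satisfies a Poincaré inequality. We use two published facts.

1. $K$ is a bijection of the mean-zero functions in $\mathcal P$, and its inverse is the time integral of the semigroup. The same holds for $-\Delta+\nabla U\cdot\nabla$ on functions of $x$ [5, 13, 14].
2. On mean-zero functions in $L^2(\mu_0)$, $\|K^{-1}\|\le C\max(\Gamma,\Gamma^{-1})$ [15].

Let $\mathcal S$ be the Schwartz space, with periodicity in $x$ in case (P). For a function $F$, the notation $F=O(t)$ means that $t^{-1}Fe^{-H/2}$ stays bounded in $\mathcal S$.

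**Lemma 1.** *Let $f\in\mathcal P$ be even with mean zero. Write $\eta K^{-1}f=u_0+\eta w$, with $u_0$ even and $w$ odd. Then*

$$u_0=\phi+\eta^2\psi,\quad \psi=O(1),\quad (1-\Pi)\psi=\psi_0+O(\eta^2),\quad w=p\cdot\nabla\phi+O(\eta^2). \tag{11}$$

The proof is in Appendix A. Separating parities in the Poisson equation gives

$$\mathcal Nw=\mathcal Tu_0,\qquad \mathcal N\psi=\mathcal Tw+f. \tag{12}$$

The operator $\mathcal T$ is antisymmetric, and $\mathcal N\psi_0=f+\mathcal T^2\phi$. Hence $\mu_0(w\,\mathcal T\phi)=\mu_0(f\phi)=A$, and

$$\frac{\tau_0}{\Gamma}=\mu_0(fu_0)=\mu_0(w\mathcal Nw)+\eta^2\mu_0(\psi\mathcal N\psi)=A+\eta^2\mu_0(\psi\mathcal N\psi_0). \tag{13}$$

Cauchy–Schwarz gives $\mu_0(w\mathcal Nw)\ge A$. Eq. (13) then gives $\mu_0(\psi\mathcal N\psi)\le\mu_0(\psi\mathcal N\psi_0)$, so both quantities are at most $B$.

Since $\eta(K^*)^{-1}f=u_0-\eta w$, the resolvent identity yields $\tau_0'=\mu_0(w\mathcal Nw)-\eta^2\mu_0(\psi\mathcal N\psi)$. Therefore

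$$A\Gamma\le\tau_0\le A\Gamma+\frac B\Gamma,\qquad \tau_0=A\Gamma+\frac B\Gamma+O(\Gamma^{-3}),\qquad \tau_0'\ge A-\frac{B}{\Gamma^2}. \tag{14}$$

These continuous-time facts are auxiliary. Compare the derivative formula of Ref. [10] and the variance bounds of Ref. [11].

## III. Numerical algorithm

**1. Real and virtual dynamics as one family**

Let $\Phi(x,p)=(y,q)$ be the volume-preserving map in the first line of Eq. (2), and write $\tilde u=u\circ\Phi^{-1}$. Let $R$ denote momentum reversal. Let $S$ be the Markov operator that keeps $y$ fixed and replaces $q$ by $-aq+\sqrt{1-a^2}\,\xi$.

Since $\Phi(x',-p')=(y,-q')$, the transition operator is $P=SR$. Factorizations of this kind underlie Ref. [12]. We work with the Cayley transform

$$\Lambda=\frac1{\varepsilon\eta}\,(1-S)(1+S)^{-1}. \tag{15}$$

Its quadratic form on even functions is a discrete counterpart of the variational formulation of Ref. [16].

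On level $k$ in $q$, the operator $S$ equals $(-a)^k$, so $\Lambda$ equals a number $\lambda_k$, with $\lambda_0=0$. Put

$$\theta=\varepsilon\Gamma,\qquad s=\min(\theta,1/\theta)=\tanh\vartheta,\qquad \vartheta=\gamma h/2\in(0,\infty].$$

Then $\varepsilon\eta\lambda_k=\coth k\vartheta$ for odd $k$ in real dynamics, and $\varepsilon\eta\lambda_k=\tanh k\vartheta$ otherwise. From $s\le\tanh k\vartheta\le\min(1,ks)$ we obtain, for $k\ge1$,

$$\begin{gathered}\lambda_1=\varepsilon^{-2},\qquad\lambda_2=2\ell^{-2},\qquad \ell^{-2}\le\lambda_k\le k\varepsilon^{-2},\\ \varepsilon^2\eta^2\lambda_k\le\ell^2,\qquad \lambda_k\ge\varepsilon^{-2}/k\quad(k\text{ odd}).\end{gathered}\tag{16}$$

We also have

$$|\varepsilon^2\lambda_k-1/k|\le2k^3\varepsilon^2/\ell^2\quad(k\text{ odd}),\qquad |\ell^2\lambda_k-k|\le2k^3\varepsilon^2/\ell^2\quad(k\text{ even}). \tag{17}$$

Indeed, $\varepsilon^2/\ell^2=\theta^2/(1+\theta^2)$. For $\theta\ge1$ both left sides are at most $k$. For $\theta\le1$, use $0\le ks-\tanh k\vartheta\le(ks)^3/3$.

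**2. Reference distributions**

We need a measure that is invariant under $R$ and for which $S$ is nearly symmetric. For small $\varepsilon$, the map $z=x-\varepsilon^2\nabla U(x)$ is a diffeomorphism with Jacobian matrix $G=1-\varepsilon^2\nabla^2U(x)$. Define

$$W_0(z)=U(x)-\tfrac12\varepsilon^2|\nabla U(x)|^2,\qquad W=W_0-\tfrac12\varepsilon^2\Delta U. \tag{18}$$

Then $\nabla W_0(z)=\nabla U(x)$, and Taylor's formula gives $W_0\ge U$. With $H_+=W(y)+|q|^2/2$, $H_-=RH_+$ and $\bar H=(H_++H_-)/2$, put

$$\mu=Z^{-1}e^{-H_+}dy\,dq,\qquad \nu=Z^{-1}e^{-\bar H}dx\,dp,\qquad g=(H_+-H_-)/4. \tag{19}$$

The operator $S$ is symmetric in $L^2(\mu)$, the measure $\nu$ is even, and $\Phi$ carries $\nu$ to $e^{2g}\mu$. Since $y=z+\varepsilon p$, Taylor's formula gives

$$|H_\pm-H|\le C\varepsilon^2\langle p\rangle^2,\qquad \big|e^{-W}-e^{-U}+\tfrac12\varepsilon^2\Delta e^{-U}\big|\le C\varepsilon^4\langle x\rangle^4e^{-U}. \tag{20}$$

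The second relation is the heat-flow correction familiar from postprocessed integrators [17]. Furthermore,

$$4g=W(z+\varepsilon p)-W(z-\varepsilon p)-2\varepsilon p\cdot\nabla W_0(z). \tag{21}$$

Thus $|g|\le C\varepsilon^3\langle p\rangle^3$. In the variables $(y,q)$, the leading Taylor term of $g$ is

$$\frac{\varepsilon^3}{12}\big(\nabla^3U[q,q,q]-3q\cdot\nabla\Delta U\big),$$

which lies in level 3. We shall also need

$$|\nabla_qg|\le C\min\big(\varepsilon^2\langle q\rangle,\ \varepsilon^3\langle q\rangle^2\big). \tag{22}$$

To prove it, note that $\nabla_q=G(\nabla_p-\varepsilon\nabla_z)$ at fixed $y$. Hence

$$4G^{-1}\nabla_qg=2\varepsilon\big[\nabla W_0(z-\varepsilon p)-\nabla W_0(z)+\varepsilon\nabla^2W_0(z)p\big]-\varepsilon^3\nabla\Delta U(z-\varepsilon p).$$

This gives Eq. (22) when $|p|\le2\langle q\rangle$. Otherwise $2<|p|<2\varepsilon|\nabla U(x)|$, which for small $\varepsilon$ occurs only in case (C). There $|\nabla^3W_0|\le C\langle x\rangle^{-2}$ between $z$ and $z-\varepsilon p$, so the bracket is $O(\varepsilon^4)$.

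**3. Stability estimates**

The map $u\mapsto\hat u=e^g\tilde u$ is an isometry from $L^2(\nu)$ onto $L^2(\mu)$. Define $\|F\|_\pm=\|(1+\Lambda)^{\pm1/2}F\|_{L^2(\mu)}$ for functions of $(y,q)$, and $\|u\|_\pm=\|\hat u\|_\pm$ for functions of $(x,p)$. For a locally Lipschitz function $b(y,q)$, let $\Lambda_b$ be Eq. (15) with $S$ replaced by $S_b=e^bSe^{-b}$.

**Lemma 2.** *There is $\alpha_0>0$ such that, if $|\nabla_qb|\le\alpha\varepsilon\langle q\rangle$ with $\alpha\le\alpha_0$, then $1+S_b$ is bounded and invertible on $L^2(\mu)$. Moreover,*

$$\|(\Lambda_b-\Lambda)F\|_-\le C\alpha\|F\|_+,\qquad \|(\Lambda_g-\Lambda)F\|_-\le C\varepsilon\ell\|F\|_+. \tag{23}$$

*For a small fixed $c>0$, invertibility and the first bound persist at complex frictions $\Gamma'$ with $|\Gamma'-\Gamma|\le c\Gamma$, in the norms belonging to $\Gamma$.*

**Lemma 3.** *Every even $u\in L^2(\nu)$ satisfies $\|u\|_+^2\le C[\mu(\hat u\Lambda\hat u)+\nu(u)^2]$.*

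The proofs are in Appendices B and C.

Let $L$ denote the operator (15) acting on $L^2(\nu)$. Then $\widehat{Lu}=\Lambda_g\hat u$, $\widehat{L^*u}=\Lambda_{-g}\hat u$ and $L1=0$. By the two lemmas, the form

$$\nu(vLu)+\nu(v)\nu(u) \tag{24}$$

is uniformly bounded and coercive on even functions in the norm $\|\cdot\|_+$.

Lemma 2 with $b=\max(g,0)$ shows that the inverses of $1+S$ on $L^2(\mu)$ and $L^2(e^{2g}\mu)$ agree on the intersection of these spaces. Hence, for $u,v\in L^2(\nu)$ with $\tilde u\in L^2(\mu)$,

$$\nu(vLu)=\mu(e^{2g}\tilde v\,\Lambda\tilde u). \tag{25}$$

## IV. Stationary distribution for the anharmonic system

By the Lax–Milgram theorem there is a unique even $\rho$ such that

$$\nu(vL^*\rho)+\nu(v)\nu(\rho)=\nu(v)\qquad\text{for all even }v. \tag{26}$$

Taking $v=1$ gives $\nu(\rho)=1$. It follows that $L^*\rho$ is odd.

To handle unbounded observables we use the usual device of conjugating by an exponential weight. Let $\chi=c_0(\langle x\rangle+\varepsilon\bar H)$, where $c_0\ge0$ is small and fixed. Since $\bar H=H_+-2g$, we have $|\nabla_q\tilde\chi|\le Cc_0\varepsilon\langle q\rangle$. We claim that

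$$\|e^\chi(\rho-1)\|_++\|e^\chi L^*\rho\|_-\le C\varepsilon^2. \tag{27}$$

Because $\Lambda_{-g}e^{-g}=0$, the hat transform of $e^\chi L^*1$ is $2\Lambda_{\tilde\chi-g}(e^{\tilde\chi}\sinh g)$. Lemma 2, the bound $\Lambda\le\varepsilon^{-2}\mathcal N$ and Eqs. (20)–(22) therefore give $\|e^\chi L^*1\|_-\le C\varepsilon^2$.

Consider the following equation for an even $\rho_1$, tested against all even $v$:

$$\nu(v\,e^\chi L^*e^{-\chi}\rho_1)+\nu(e^\chi v)\nu(e^{-\chi}\rho_1)=-\nu(v\,e^\chi L^*1)+\nu(e^\chi v)\,[1-\nu(1)].$$

The form on the left differs from the transpose of (24) by $O(c_0+\varepsilon)$, so it is coercive. The right side has norm $O(\varepsilon^2)$, so $\|\rho_1\|_+\le C\varepsilon^2$. Replacing $v$ by $e^{-\chi}v$ shows that $1+e^{-\chi}\rho_1$ solves Eq. (26). This proves Eq. (27), including the case $\chi=0$. From now on $c_0>0$.

Now define

$$\pi=(\rho+\varepsilon\eta L^*\rho)\,\nu. \tag{28}$$

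Its density with respect to $\nu$ is $2(1+S^*)^{-1}\rho$. The operator $S^*$ maps this density to $\rho-\varepsilon\eta L^*\rho$, and $R$ maps it back. Thus $\pi$ is a $P$-invariant signed measure of mass one.

The rest of this section is qualitative, and its bounds may depend on $h$ and $a$. In Eq. (2), the next value of $y$ is $2x'-y-2\varepsilon^2\nabla U(x')$, a bi-Lipschitz function of $\xi$. In case (P) this statement refers to the lift to $\mathbb R^d$. The next thermostat step adds nondegenerate Gaussian noise to $q$. So $P^2$ has a positive, bounded transition density.

The positive and negative parts of an invariant signed measure are invariant, so one of them must vanish. Hence $\pi$ is a probability distribution, and it is the only invariant one. By Doob's theorem the chain converges to $\pi$ in total variation. Consequently $P^nY\to\pi(Y)$ in $L^t(\pi)$ whenever $Y\in L^t(\pi)$ and $1\le t<\infty$.

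Finally, $\pi\le\pi+R\pi=2\rho\nu$, and this last measure has a bounded Lebesgue density. Thus $\rho\le Ce^{\bar H}$, and Eq. (27) implies $\nu(\rho^{2+2c_0\varepsilon})<\infty$. By Hölder's inequality, $L^2(\nu)\subset L^t(\pi)$ for some $t>1$, and functions in $\mathcal P$ have all moments under $\pi$.

## V. Characteristic correlation time

Put $\delta=\varepsilon\ell$ for configurational $f$, and $\delta=\varepsilon$ in general. Eq. (7) asserts that the error in $\tau/\Gamma$ is $O(\delta^2)$.

**1. Exact representation**

Let $F=f-\pi(f)$, so that $\nu(\rho F)=0$. Choose the even $u$ for which the form (24) equals $\nu(vF)$ for all even $v$. Taking $v=\rho$ gives $\nu(u)=0$, so $j=F-Lu$ is odd.

The function $Y=u/(\varepsilon\eta)+j$ satisfies

$$(1-P)Y=(1+S)(Lu+j)=(1+P)F.$$

Apply $P^n$, multiply by $F$, average under $\pi$, and sum over $n$. The left side telescopes, and $\pi(FP^nY)\to0$ by Section IV. Hence the series (3) converges, and $(\tau-h/2)\,\pi(F^2)=\varepsilon\,\pi(FY)$. By parity and Eq. (28),

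$$\frac{\tau-h/2}{\Gamma}\,\pi(F^2)=\nu(\rho Fu)+\varepsilon^2\eta^2\,\nu(Fj\,L^*\rho). \tag{29}$$

Adding a constant to $u$ does not change this formula.

**2. Approximate solution**

This subsection applies to any even $f\in\mathcal P$ of mean zero. Let $\zeta=\zeta_0(\varepsilon^2|p|^2)$, where $\zeta_0$ is smooth, compactly supported and equal to one near zero. Our trial functions are

$$u_*=\zeta u_0,\qquad j_*=\zeta w/\varepsilon.$$

For functions of $(y,q)$, order symbols will refer to the weight $e^{-H_+/2}$. Since $W\ge U-C\varepsilon^2$, Lemma 1 remains valid in this sense when its arguments are renamed $(y,q)$. Multipliers that grow polynomially with the level preserve such estimates.

Taylor expansion in $\varepsilon$ is justified as follows. By Eq. (20), $H_\pm-H$ is bounded on the support of $\zeta$. So if $v=O(1)$ and $n=0,1,2$, the map $\varepsilon\mapsto e^{ng}\,\widetilde{\zeta v}\,e^{-H_+/2}$ is smooth with values in $\mathcal S$, with uniformly bounded derivatives. For a fixed $v\in\mathcal P$, removing the cutoff costs less than any power of $\varepsilon$.

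The substitution $(\varepsilon,q)\to(-\varepsilon,-q)$ fixes $x$ and $g$ and reverses $p$. Successive Taylor coefficients of an even or odd $v$ therefore alternate in parity. The expansion begins with $v-\varepsilon\mathcal Tv$.

**2A. Residual**

Let $\psi'=(1-\Pi)\psi-\psi_2$. By Lemma 1, it is $O(\eta^2)$ for configurational $f$ and $O(1)$ in general. Since $\tilde\phi=\phi(y-\varepsilon q)$, Eqs. (11) and (12) give

$$\begin{aligned}(1-\Pi)\tilde u_*^{\rm even}&=\ell^2\psi_2+\eta^2\psi'+O(\varepsilon^2\ell^2),\\ \tilde u_*^{\rm odd}&=-\varepsilon\big[\mathcal Nw+\tfrac16\varepsilon^2\nabla^3\phi[q,q,q]+O(\varepsilon^2\ell^2)\big].\end{aligned}\tag{30}$$

The part of $w$ above level 1 is $O(\eta^2)$. By Eqs. (16) and (17), $\varepsilon^2\Lambda\mathcal Nw=w+w'$, where $w'=O(\varepsilon^2)$ has no level 1 component. Also $\ell^2\Lambda\psi_2=\mathcal N\psi_2$ exactly, and $\eta^2\lambda_k=k+O(k^3\varepsilon^2/\ell^2)$ for even $k$. Hence

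$$(\Lambda\tilde u_*)^{\rm even}=\mathcal N\psi+O(\delta^2/\ell^2),\qquad (\Lambda\tilde u_*)^{\rm odd}=-w/\varepsilon+O(\varepsilon). \tag{31}$$

The difference $\hat u_*-\tilde u_*$ has odd part $O(\varepsilon^3)$ and even part $O(\varepsilon^4)$. So Eq. (31) also holds for $\hat u_*$, and $\|u_*\|_+\le C$.

Up to odd terms $O(\varepsilon)$ and even terms $O(\varepsilon^2)$, we have $\hat j_*=w/\varepsilon-\mathcal Tw$ and $\hat f=f$. By Eq. (12), the leading terms of $\hat f-\Lambda\hat u_*-\hat j_*$ cancel.

By Eq. (16), an odd $O(\varepsilon)$ remainder has norm $O(\varepsilon^2)$ in $\|\cdot\|_-$. The even remainder in Eq. (31) has no level 0 component, so its norm is $O(\delta^2/\ell)=O(\delta)$. Adding the second bound of Eq. (23), we obtain

$$r:=f-Lu_*-j_*,\qquad \|r\|_-\le C\delta. \tag{32}$$

**2B. Energy**

We next prove the sharper scalar estimates

$$\nu(Lu_*)=O(\delta^2),\qquad \nu(u_*Lu_*)=\mu_0(fu_0)+O(\delta^2). \tag{33}$$

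Apply Eq. (25) with $v=1$ or $v=u_*$. The odd part of $(e^{2g}-1)\tilde v$ is a level 3 function of size $O(\varepsilon^3)$, plus $O(\varepsilon^3\ell^2)$. Its even part is $O(\varepsilon^4)$. The odd part of $\Lambda\tilde u_*$ is $-\varepsilon^{-1}[q\cdot\nabla\phi+O(\ell^2)]$, and its even part is $O(1)$.

Levels 1 and 3 are orthogonal, so replacing $e^{2g}$ by one in Eq. (25) costs only $O(\varepsilon^2\ell^2)$. This proves the first estimate in Eq. (33) and reduces the second to $\mu(\tilde u_*\Lambda\tilde u_*)$.

Since $w'$ has no level 1 component, $\mu(w'\mathcal Nw)=O(\varepsilon^2\eta^2)$. The Gaussian fourth moment formula gives

$$\Pi\big(\nabla^3\phi[q,q,q]\;q\cdot\nabla\phi\big)=3\nabla\phi\cdot\nabla\Delta\phi,\qquad \Pi(\psi_2\mathcal N\psi_2)=|\nabla^2\phi|^2.$$

By Eqs. (30) and (31), the odd and even levels therefore contribute, respectively and up to $O(\delta^2)$,

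$$\mu(w\mathcal Nw)+\varepsilon^2\mu_0(\nabla\phi\cdot\nabla\Delta\phi)\qquad\text{and}\qquad \eta^2\mu(\psi\mathcal N\psi)+\varepsilon^2\mu_0(|\nabla^2\phi|^2).$$

By Eq. (20), changing $\mu$ to $\mu_0$ produces the further term $-\frac12\varepsilon^2\mu_0(\Delta|\nabla\phi|^2)$, with error $O(\varepsilon^2\ell^2)$. The three $\varepsilon^2$ terms cancel because

$$\tfrac12\Delta|\nabla\phi|^2=|\nabla^2\phi|^2+\nabla\phi\cdot\nabla\Delta\phi.$$

Eq. (13) now gives Eq. (33). This cancellation is the source of the improved order for configurational observables.

**2C. Static averages**

For configurational $v\in\mathcal P$, parity and Eq. (20) give

$$\nu(v)=\mu\big(e^{2g}v(y-\varepsilon q)\big)=\mu(v+\tfrac12\varepsilon^2\Delta v)+O(\varepsilon^4)=\mu_0(v)+O(\varepsilon^4). \tag{34}$$

For general $v\in\mathcal P$, and for $v=f\zeta\psi$, the difference $\nu(v)-\mu_0(v)$ is $O(\varepsilon^2)$. Thus $\nu(f)=O(\delta^2)$ and $\nu(fu_*)=\mu_0(fu_0)+O(\delta^2)$. With Eq. (33), this gives $\nu(r)=O(\delta^2)$ and $\nu(u_*r)=O(\delta^2)$.

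Since $L^*\rho$ and $j_*$ are odd, Eqs. (27) and (32) yield

$$\pi(f)=\nu(\rho r)=\nu(r)+\nu((\rho-1)r)=O(\delta^2). \tag{35}$$

This is a form of the static superconvergence discovered by Leimkuhler and Matthews [2]; see also Ref. [5]. We use it as a tool, for $f$ and for the centered versions of $f^2$ and $f\phi$.

**3. Proof of Eq. (7)**

Adjust the constant in $u$ so that $E=u-u_*$ satisfies $\nu(E)=0$. For even $v$,

$$\nu(vLE)=\nu(vr)-\pi(f)\nu(v).$$

Coercivity gives $\|E\|_+\le C\delta$. Since $j-j_*=r-\pi(f)-LE$, we also have $\|j-j_*\|_-\le C\delta$. By Eq. (23), $L$ is symmetric up to $O(\varepsilon\ell)$, so

$$\nu(fE)=\nu(Er)+\nu(ELu_*)=\nu(u_*LE)+O(\delta^2)=\nu(u_*r)+O(\delta^2)=O(\delta^2).$$

The growth condition on $f$ implies $\varepsilon^2\|fe^{-\chi}\|_\infty\le C\delta$. By Eq. (27), $\|f(\rho-1)\|_{L^2(\nu)}\le C\delta$, and hence $\nu((\rho-1)fE)=O(\delta^2)$.

Next, $\nu((\rho-1)fu_*)=O(\delta^2)$. In the general case this follows directly from Eq. (27). In the configurational case, apply Eqs. (34) and (35) to $f\phi$, and Eq. (27) to $\eta^2f\zeta\psi$. Collecting these terms,

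$$\nu(\rho Fu)=\nu(fu_*)+O(\delta^2)=\tau_0/\Gamma+O(\delta^2).$$

For the last term of Eq. (29), Eq. (16) gives $\varepsilon\eta\|v\|_{L^2(\nu)}\le C\ell\|v\|_-$. Splitting $j=j_*+(j-j_*)$ and using Eq. (27), we find

$$\varepsilon^2\eta^2|\nu(FjL^*\rho)|\le C\eta\ell\varepsilon^2+C\ell^2\delta\,\varepsilon^2\|Fe^{-\chi}\|_\infty\le C\delta^2.$$

Finally, $\pi(F^2)=1+O(\delta^2)$ by Eq. (35). Since $\tau_0/\Gamma$ is bounded, Eq. (29) proves Eq. (7).

**4. Dependence on the friction coefficient**

For $k\ge1$, the function $\Gamma\mapsto\varepsilon\eta\lambda_k$ maps the right half-plane holomorphically into itself and is positive on the positive axis. The Schwarz–Pick lemma gives

$$|\lambda_k(\Gamma')/\lambda_k(\Gamma)-1|\le Cc\qquad\text{for }|\Gamma'-\Gamma|\le c\Gamma.$$

By Lemma 2, the forms in Sections III and IV remain bounded and coercive on this disc when $c$ is small. Reading $L^*$ as the transpose, we see that $\rho$, $u$ and $j$ extend holomorphically. Eq. (27) persists, and $\|u\|_++\|j\|_-\le C$. Thus the right side of Eq. (29) is bounded on the disc, while $\pi(F^2)=1+O(\varepsilon^2)$.

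Cauchy's estimate shows that $T_h=(\tau-h/2)/\Gamma$ satisfies $|T_h''|\le C\Gamma^{-2}$. By Vitali's theorem, so does its limit $T_0=\tau_0/\Gamma$. We know that $|T_h-T_0|\le Ch^2$ on $[\Gamma_0,\infty)$. Taylor's formula with increment $h\Gamma$ then gives $\Gamma|T_h'-T_0'|\le Ch$. This proves Eq. (8) and completes the proof of the Theorem. ∎

*Proof of the Corollary.* On both branches $\Gamma\to2/h$ as $\gamma\to\infty$. Part (a) follows from continuity in $\Gamma$ and Eqs. (7) and (14).

By Eqs. (8) and (14),

$$\partial_\Gamma\tau\ge A(1-\omega_f^2/\Gamma^2)-Ch.$$

So $\tau$ is strictly increasing on $[\bar\omega,\infty)$, provided the constant in $\bar\omega$ is large enough. This proves (c), after inverting Eq. (4).

On $[\Gamma_0,\bar\omega]$ we have $\tau\le C<\tau^\infty$ for small $h$. Real dynamics has $\Gamma<2/h$. On the virtual branch, $\Gamma$ decreases from infinity to $2/h$ as $\gamma$ increases. This proves (b). ∎

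## VI. Examples and discussions

**1. Harmonic limit**

For the potential energy of the oscillator $U=\omega^2x^2/2$, Eq. (6) gives $A=1/(2\omega^2)$, $B=1/2$ and $\omega_f=\omega$. The main terms of Eq. (9) become $1/(\omega^2h)+3h/4$, which is Eq. (184) of Ref. [1]. Eq. (10) with $\bar\omega=\omega$ reproduces the optimal friction in their Eq. (185). For the Hamiltonian one finds $\omega_f=2\omega$, in agreement with their Eq. (148).

**2. Sharpness of the orders**

Take $U=x^2/2$ and $f\propto x^3-3x$. The autocorrelation of $f$ is the cube of that of $x$, and integration gives

$$\frac{\tau_0}{\Gamma}=\frac{2\Gamma^2+5}{6\Gamma^2+3}.$$

On the plateau, $a=0$ and $\Gamma=1/\varepsilon$. There the autocorrelation of $x$ at lag $n\ge1$ is $(1-\varepsilon^2)(1-2\varepsilon^2)^{n-1}$. Summing its cubes gives

$$\frac{\tau-h/2-\tau_0}{\Gamma}=\frac{1-3\varepsilon^4+3\varepsilon^6}{3-6\varepsilon^2+4\varepsilon^4}-\frac{2+5\varepsilon^2}{6+3\varepsilon^2}=\frac29\varepsilon^4+O(\varepsilon^6).$$

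For the Hamiltonian, Eqs. (147) and (189) of Ref. [1] give $\varepsilon^2/2+O(\varepsilon^4)$ for the same quantity. Neither order in Eq. (7) can therefore be improved on the plateau.

## VII. Concluding remarks

At a small time interval, the efficiency of the "middle" scheme is that of Langevin dynamics at the friction $\Gamma$ of Eq. (4), on both branches and for anharmonic systems. The plateau arises because real dynamics cannot exceed $\Gamma=2/h$. Virtual dynamics continues the same curve beyond that value, where the correlation time is increasing.

Our constants depend on the potential, the dimension, the observable and $\Gamma_0$. The Theorem does not address the limit $\Gamma\to0$, time intervals near the stability threshold, or singular or superlinear forces.

## Appendix A. Proof of Lemma 1

We first bound $K^{-1}$ on the Sobolev spaces $H^k=H^k(\mu_0)$. Let $Ku=F$ with $u,F\in\mathcal P$ of mean zero. Put

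$$n_k=\|u\|_{H^k},\qquad m_k=\|\nabla_pu\|_{H^k},\qquad M_k=\|F\|_{H^k}+\Gamma m_{k-1},\qquad m_{-1}=0.$$

The basic commutators are $[\nabla_p,K]=\Gamma\nabla_p-\nabla_x$ and $[\nabla_x,K]=\nabla^2U\,\nabla_p$.

Let $\partial$ be a derivative of order at most $k$. If it contains a $p$ derivative, then $\|\partial u\|\le m_{k-1}$ and $\|[K,\partial]u\|\le C\Gamma n_k$. Otherwise $\|[K,\partial]u\|\le Cm_{k-1}$. Testing $K\partial u=\partial F+[K,\partial]u$ against $\partial u$ gives

$$\Gamma m_k^2\le CM_kn_k.$$

Now let $v$ be a pure $x$ derivative of $u$ of order less than $k$. Using $K^*=2\Gamma\mathcal N-K$,

$$\|\nabla_xv\|^2=(\Gamma\nabla_pv-\nabla_pKv,\nabla_xv)+(\nabla_pv,(2\Gamma\mathcal N-K)\nabla_xv)\le CM_kn_k+C\Gamma m_k^2.$$

Thus $n_k\le C(M_k+n_0)$. The preceding energy estimate at order $k-1$ gives $m_{k-1}\le C(\|F\|_{H^k}+n_{k-1})$. Hence $n_k\le C\Gamma(\|F\|_{H^k}+n_{k-1})$. Starting from the $L^2$ bound quoted in Section II, we obtain

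$$\|K^{-1}F\|_{H^k}\le C_k\Gamma^{k+1}\|F\|_{H^k}. \tag{A1}$$

The powers of $\Gamma$ are removed by a Hilbert expansion. Set $v_0=\phi$ and $v_1=\mathcal T\phi$. Then solve

$$\mathcal Nv_2=\mathcal Tv_1+f,\qquad \mathcal Nv_{i+1}=\mathcal Tv_i\quad(i\ge2),$$

with $v_i\in\mathcal P$ of mean zero and parity $(-1)^i$. For even $i$ the right side is odd, so the equation is solvable. For odd $i\ge3$ we need $\Pi\mathcal Tv_i=0$. Adding a function $v(x)$ to $v_{i-1}$ changes this mean-zero quantity by $\Delta v-\nabla U\cdot\nabla v$, so the condition can be met.

The remainder is

$$\eta K^{-1}f-\sum_{i\le n}\eta^iv_i=\eta^nK^{-1}\mathcal Tv_n.$$

By Eq. (A1), the expansion is therefore valid to every order in every $H^k$. Integration by parts gives $\|(|p|+|\nabla U|)v\|\le C\|v\|_{H^1}$, so bounds in all $H^k$ imply bounds on $ve^{-H/2}$ in $\mathcal S$. Since $(1-\Pi)v_2=\psi_0$, Eq. (11) follows. ∎

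## Appendix B. Proof of Lemma 2

**1. Kernel estimate**

Fix $y$ and multiply functions by $\varphi(q)=(2\pi)^{-d/4}e^{-|q|^2/4}$. On $L^2(dq)$, the operator $S$ then has the symmetric Mehler kernel

$$\mathcal K(q,q')=[2\pi(1-a^2)]^{-d/2}e^{-(X^2+Y^2)/8},\qquad X=\theta^{1/2}|q-q'|,\quad Y=\theta^{-1/2}|q+q'|,$$

where $s\le1-a^2\le4s$. The kernel of $S_b-S$ is $\mathcal K\,(e^\beta-1)$, with $\beta=b(q)-b(q')$.

Let $[v]^2=\sum_k\min(1,s(1+k))\|v_k\|^2$, where $v_k$ is the level $k$ component. Let $m(q)=\min(1,\sqrt s\langle q\rangle)$. Splitting $v$ at $s(1+k)=1$ and using the oscillator bounds for $qv$ and $\nabla v$ on the lower part gives

$$\|mv\|\le C[v],\qquad \|v(\cdot+t)-v\|\le C(1+|t|/\sqrt s)\,[v]. \tag{B1}$$

Put $M=\max(\langle q\rangle,\langle q'\rangle)$, $\Xi=1+X+Y$ and $m_*=\min(m(q),m(q'))$. We have $\big||q|-|q'|\big|\le\sqrt s(X+Y)$ and $\sqrt sM\le\Xi$. Hence $\sqrt sM\le\Xi m_*$. From $|\beta|\le\alpha\varepsilon|q-q'|M$ it follows that

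$$|\beta|\le\alpha\ell\,\Xi^2m_*\quad(\theta\ge1),\qquad |\beta|\le2\alpha\ell\,\Xi^2m_*^2\quad(\theta\le1).$$

The second bound uses $\varepsilon=\eta s$.

For small $\alpha$, the kernel $\Xi^4e^{|\beta|}\mathcal K$ is at most $Cs^{-d/2}e^{-|q\mp q'|^2/(16s)}$, with the minus sign for $\theta\ge1$. Young's inequality and Eq. (B1) bound the bilinear form of $\mathcal K(\cosh\beta-1)$ by $C\alpha^2\ell^2[u][v]$. For $\theta\le1$, they bound that of $\mathcal K\sinh\beta$ by $C\alpha\ell[u][v]$.

For $\theta\ge1$, antisymmetry lets us write the latter form as

$$\frac12\iint\mathcal K\sinh\beta\;\big\{v(q)\,(u(q')-u(q))-u(q)\,(v(q')-v(q))\big\}\,dq\,dq'.$$

Using both parts of Eq. (B1), we again obtain the bound $C\alpha\ell[u][v]$. In either case, this form vanishes when $u$ and $v$ both lie in level 0.

**2. Cayley transform**

Integrate over $y$, and define the positive operator $D$ by

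$$D^2=\varepsilon\eta(1+S)^2(1+\Lambda)=1-S^2+\varepsilon\eta(1+S)^2.$$

On level $k\ge1$ we have $D^2\ge1-(1-s)^k\ge c\min(1,s(1+k))$. On level 0 we have $D^2=4\varepsilon\eta\ge2s\ell^2$.

Set $\mathsf E=D^{-1}(S_b-S)D^{-1}$ and $\Pi^\perp=1-\Pi$. The kernel estimates give

$$\|\Pi\mathsf E\Pi\|\le C\alpha^2,\qquad \|\Pi\mathsf E\Pi^\perp\|+\|\Pi^\perp\mathsf E\Pi\|\le C\alpha,\qquad \|\Pi^\perp\mathsf E\Pi^\perp\|\le C\alpha\ell.$$

The operator $\mathsf Q=D^2(1+S)^{-1}=1-S+\varepsilon\eta(1+S)$ is uniformly bounded. For small $\alpha$, a Neumann series therefore inverts $1+S_b=D(\mathsf Q^{-1}+\mathsf E)D$, and

$$\Lambda_b-\Lambda=-2(1+\Lambda)^{1/2}\,\mathsf E(1+\mathsf Q\mathsf E)^{-1}\,(1+\Lambda)^{1/2}. \tag{B2}$$

This proves the first bound in Eq. (23).

For complex $\Gamma'$ near $\Gamma$, keep $D$ unchanged. The Mehler kernel is holomorphic in $\Gamma'$, remains symmetric, and satisfies the same Gaussian majorant in modulus. By the Schwarz–Pick lemma, the eigenvalues $\frac12(1+\varepsilon\eta\lambda_k)$ of $(1+S)^{-1}$ change by bounded factors. The same argument therefore applies.

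Finally, take $b=g$ and $\alpha=C\varepsilon$. Eq. (B2) bounds $\Pi^\perp(\Lambda_g-\Lambda)\Pi^\perp$ by $C(\varepsilon\ell+\varepsilon^2)$ in the norms of Eq. (23). For the other blocks, $S_g$ fixes $e^{g-g(y,0)}\Pi F$, so

$$(\Lambda_g-\Lambda)\Pi F=-\Lambda_g\big(e^{g-g(y,0)}-1\big)\Pi F.$$

By Eq. (22) and $\Lambda\le\varepsilon^{-2}\mathcal N$, the right side has $\|\cdot\|_-$ norm at most $C\varepsilon^2\|F\|$. The same argument applies to the adjoint $\Lambda_{-g}$. This proves the second bound. ∎

## Appendix C. Proof of Lemma 3

Let $\mathcal E^2=\mu(\hat u\Lambda\hat u)$ and $v=Z^{-1/2}ue^{-\bar H/2}$. All norms in this appendix are taken with Lebesgue measure. By density we may assume $v\in\mathcal S$.

Let $\Pi_+$ project onto functions of the form $F(y)\varphi(q)$, let $\Pi_-=R\Pi_+R$, and let $\Pi_0$ project onto functions of the form $F(x)\varphi(p)$. Since $v$ is even, Eq. (16) gives $\|(1-\Pi_\pm)v\|\le\ell\mathcal E$.

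**1. Momentum dependence**

Define $\mathsf d=\nabla_x+\frac12\nabla U$ and

$$\mathsf a_+=\nabla_q+q/2=G\nabla_p+p/2-\varepsilon\mathsf d,\qquad \mathsf a_-=R\mathsf a_+R.$$

Then $\mathsf a_\pm\Pi_\pm=0$ and $\mathsf a_++\mathsf a_-=-2\varepsilon\mathsf d$. The functions $v_1=\Pi_-v$ and $v_2=\Pi_+v_1$ are within $2\ell\mathcal E$ of $v$, and

$$2\varepsilon\,\mathsf dv_1=-\mathsf a_+(v_1-v_2).$$

In the variables $(y,q)$, we have $G^{-1}\mathsf d=\nabla_y+\frac12(G^{-1}\nabla U)(y)+\mathsf z$, where

$$\mathsf z=-\varepsilon(G^{-1}\nabla^2U)(y-\varepsilon q)\nabla_q+\tfrac12\big[(G^{-1}\nabla U)(y-\varepsilon q)-(G^{-1}\nabla U)(y)\big].$$

The operator $G^{-1}\mathsf d-\mathsf z$ commutes with $\Pi_+$. Under (P) or (C), $G^{-1}\nabla U$ is uniformly Lipschitz. Integration by parts in $q$ therefore gives $\|\mathsf z\Pi_+\|+\|\Pi_+\mathsf z\|\le C\varepsilon$ and $\|\Pi_+G^{-1}\mathsf a_+\|\le C$. From

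$$G^{-1}\mathsf dv_2=\Pi_+G^{-1}\mathsf dv_1+(\mathsf z\Pi_+-\Pi_+\mathsf z)v_1$$

we obtain $\varepsilon\|\mathsf dv_2\|\le C\mathcal E+C\varepsilon^2\|v\|$.

The equation $\mathsf a_+v_2=0$ reads

$$(\nabla_p+p/2)v_2=\varepsilon\mathsf dv_2+\varepsilon^2\nabla^2U\,\nabla_pv_2.$$

We apply the oscillator inequalities $\|\nabla_pF\|\le\|(\nabla_p+p/2)F\|+C\|F\|$ and $\|(1-\Pi_0)F\|\le\|(\nabla_p+p/2)F\|$ to $F=v_2$. They yield

$$\|(1-\Pi_0)v\|\le C\mathcal E+C\varepsilon^2\|v\|. \tag{C1}$$

**2. Position dependence**

We adapt the test function of $L^2$ hypocoercivity [18]. For a mean-zero $k(x)\in\mathcal P$, solve $-\Delta\phi_k+\nabla U\cdot\nabla\phi_k=k$ and put $F=e^{-U/2}\nabla\phi_k$. Then $\mathsf d^*\cdot F=ke^{-U/2}$. The Poincaré inequality, Bochner's identity and integration by parts give

$$\|F\|+\|\nabla F\|+\big\||\nabla U|F\big\|\le Cn,\qquad n=\|ke^{-U/2}\|.$$

Consider

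$$J=\mathsf a_+^*\cdot\big(F(x)\varphi(p)\big)=\tfrac12\,p\cdot(1+G)F\,\varphi-\varepsilon\,ke^{-U/2}\varphi.$$

We have $\Pi_+J=0$. Since $v$ is even, $(v,J)=-\varepsilon(v,ke^{-U/2}\varphi)$.

The map $\Phi$ is a composition of two volume-preserving flows. Therefore $\|\tilde I-I\|\le\varepsilon(\|p\cdot\nabla_xI\|+\|\nabla U\cdot\nabla_pI\|)$ for $I\in\mathcal S$. Taking $I=p\cdot F\varphi$, we find

$$\tilde J=q\cdot F(y)\varphi(q)+J',\qquad \|J'\|\le C\varepsilon n,$$

where $J'$ has no level 0 component. Since $\lambda_1=\varepsilon^{-2}$ and all higher eigenvalues are at least $\ell^{-2}$,

$$|(v,J)|\le\varepsilon\|F\|\mathcal E+\ell\|J'\|\mathcal E\le C\varepsilon n\mathcal E.$$

As $k$ is arbitrary, $\Pi_0v$ lies within $C\mathcal E$ of a multiple of $e^{-H/2}$.

By Eq. (20), $|(v,e^{-H/2})|\le C|\nu(u)|+C\varepsilon^2\|v\|$. Together with Eq. (C1), this gives

$$\|v\|\le C\mathcal E+C|\nu(u)|+C\varepsilon^2\|v\|.$$

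For small $\varepsilon$ the last term can be absorbed. Since $\|u\|_+^2=\|v\|^2+\mathcal E^2$, the lemma follows. ∎
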